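\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Q{{\mathbb Q}}
\def\E{{\mathbb E}}
\def\Prb{{\mathbb P}}
\def\one{{\mathbf 1}}
\def\sign{\,\mathrm{sign}}

\newtheorem{as}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Randomized sampling in scalar prescribed-time control: robustness and number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known limits on the robustness of sampled prescribed-time control rest on uncertainties tailored to the control actions. This paper shows how far randomization can move these limits when the plant is fixed before the random draws. The plant is scalar, its drift has a known bound, and its input gain lies in an interval whose endpoints have ratio $\kappa$. Measurements are exact, and control values and sampling periods are rational but otherwise unconstrained. If the gain depends only on time, three samples reach any accuracy $\varepsilon$ with any probability below one. If it also depends on the state, no fixed number of samples suffices unless an upper bound on the gain is known. With such a bound, as $\varepsilon\to0$ and then $\kappa\to\infty$, every randomized controller needs at least $(1-o(1))(\kappa/\ln\kappa)\ln(1/\varepsilon)$ samples, even for smooth gains. For randomized relay controllers the least number is $(1+o(1))(\kappa\ln\ln\kappa/\ln\kappa)\ln(1/\varepsilon)$, against $(1+o(1))(\kappa/2)\ln(1/\varepsilon)$ for deterministic controllers. The relay count is optimal among all controllers if the gain may also depend on the accumulated control effort.
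\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Prescribed-time controllers bring the state to the origin at a deadline chosen by the user. In continuous time they need only a lower bound on the input gain \citep{song17}. Their limitations have been studied under measurement noise \citep{aldana23} and under a budget on the integrated feedback gain \citep{abdelaal26}, and sampled fixed-time designs are available for certain classes of systems \citep{mazenc25}.

The effect of sampling on robustness was examined by \citet{haimovich22} for a scalar plant. Their Lemma~1 shows that no zero-order-hold controller can reduce the state unless the input gain has an upper bound. For a gain in $[\underline b,\bar b]$, they reach a given accuracy $\varepsilon$ by the deadline with finitely many samples. Put $\kappa=\bar b/\underline b$. The best contraction that one deterministic control action can guarantee is $(\kappa-1)/(\kappa+1)$, which corresponds to the zero-error control capacity of \citet{ranade19}. For large $\kappa$, about $(\kappa/2)\ln(1/\varepsilon)$ samples are therefore needed.

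In both worst-case arguments the gain is selected after the control action is known. A physical plant is a fixed function of state and time, and cannot foresee a sampling instant that is drawn at random. There is good reason to expect much from randomization. The average of an arbitrary bounded sequence can be predicted over a randomly chosen window \citep{drucker13,qiao19}. Moreover, random step sizes accelerate gradient descent from order $\kappa$ to order $\sqrt\kappa$ \citep{kalousek17,altschuler24}. The argument of \citet{altschuler24} applies to the recursion $x_{k+1}=(1-b_kg_k)x_k$ whenever $b_k$ is selected without knowledge of the random step $g_k$. For a gain $b(x,t)$, which varies along the trajectory during a hold, no upper or lower bound specific to randomized control appears to be available.

This paper gives three results. First, gains that depend only on time, the kind used in the existing counterexample, are overcome with three random samples once their bounds are known. Second, smooth state-dependent gains withstand randomization. An upper bound on the gain remains necessary, and at least $(1-o(1))(\kappa/\ln\kappa)\ln(1/\varepsilon)$ samples are needed, which excludes any polynomial acceleration. Third, an unbounded saving is nevertheless possible: the least number of samples for randomized relay control is
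\begin{align}
  \label{eq:headline}
  (1+o(1))\,\frac{\kappa\ln\ln\kappa}{\ln\kappa}\,\ln\frac1\varepsilon .
\end{align}
Here $\varepsilon\to0$ first and $\kappa\to\infty$ afterwards. All results concern scalar plants, exact measurements, and controllers whose decisions are rational numbers of unrestricted size. The count~\eqref{eq:headline} is optimal among all controllers if the gain may also depend on $\int|u|\,dt$. For general controllers and gains $b(x,t)$, a factor $\ln\ln\kappa$ between the bounds is left open.

\textbf{Notation:} $\R$ and $\Q$ are the real and rational numbers, $a_+=\max\{a,0\}$, and $\one$ denotes an indicator. Sampling instants are $0=t_0<t_1<\dots$, with $\Delta_k=t_{k+1}-t_k$ and $x_k=x(t_k)$. The interval $[t_k,t_{k+1})$ is called a hold. The sample $x_0$ is not counted.

\section{Robustness under Randomized Sampling}

The plant is
\begin{align}
  \label{eq:plant}
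  \dot x=f(x,t)+b(x,t)u,\qquad u(t)=\bar u_k\ \text{ on }[t_k,t_{k+1}).
\end{align}
The uncertainty is that of Assumption~2 of \citet{haimovich22}, with enough regularity for solutions to be unique.
\begin{as}
  \label{as:main}
  The functions $f,b$ are measurable in $t$ and locally Lipschitz in $x$, uniformly for bounded $t$. Constants $0<\underline b<\bar b$ and a continuous $\psi$ are known such that $\underline b\le b(x,t)\le\bar b$ and $|f(x,t)|\le\psi(x)$ for all $x,t$.
\end{as}
Write $\kappa=\bar b/\underline b$ and $\bar\psi_R=\max_{|x|\le R}\psi(x)$.

A \emph{strategy} consists of a random seed $\omega$ and measurable maps
\begin{align*}
  (\omega,x_0,\dots,x_k)\mapsto(\bar u_k,\Delta_k)\in\Q\times\Q_{>0},\qquad k\ge0 .
\end{align*}
Rational decisions reflect a digital implementation. There is no limit on precision, memory, amplitude or sampling frequency. A \emph{relay strategy} has $\bar u_k\in\{-U,0,U\}$ for some constant $U$. The plant may depend on the strategy, but not on $\omega$.

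The following is a probabilistic form of the practical objective of \citet[Section~3.1]{haimovich22}.
\begin{prob}
  \label{prob:main}
  Let $M>\varepsilon>0$, $T>0$ and $p\in(0,1)$ be given. Find $N$ and a strategy such that, for every plant satisfying Assumption~\ref{as:main} and every $|x_0|\le M$,
  \begin{align*}
    \Prb\big(|x_k|\le\varepsilon\text{ and }t_k\le T\text{ for some }k\le N\big)\ge p .
  \end{align*}
\end{prob}
The least such $N$ is denoted by $N_{\rm all}$. It is denoted by $N_{\rm rel}$ if only relay strategies are allowed, and by $N_{\rm det}$ if only deterministic ones are.

For $f\equiv0$ and any decision, one of the gains $\underline b,\bar b$ gives $|x_{k+1}|\ge\frac{\kappa-1}{\kappa+1}|x_k|$. Conversely, a short hold with $\bar u_k\Delta_k$ close to $-2x_k/(\underline b+\bar b)$ attains this factor for every plant, up to an arbitrarily small error. Hence
\begin{align}
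  \label{eq:det}
  \lim_{\varepsilon\to0}\frac{N_{\rm det}}{\ln(1/\varepsilon)}=\Big(\ln\frac{\kappa+1}{\kappa-1}\Big)^{-1}\sim\frac\kappa2\quad(\kappa\to\infty).
\end{align}

\subsection{The need for a state-dependent counterexample}

The lower bound in~\eqref{eq:det} uses gains that depend only on time. For these gains it collapses under randomization. The proof adapts the selective prediction idea of \citet{drucker13} and \citet{qiao19}.
\begin{lem}
  \label{lem:three}
  If only plants with $b(x,t)=b(t)$ are considered, then Problem~\ref{prob:main} is solvable with $N=3$.
\end{lem}
\begin{pf}
Let $\gamma\in(0,1)$, $J\in\N$, $M'=M+\bar b+1$ and $R=(1+\kappa)M'+\bar b+1$. Take a rational $T_0\in(0,T]$ with $\bar\psi_RT_0\le\gamma$. Draw $j$ uniformly from $\{0,\dots,J-1\}$, cut $[T_0/2,T_0]$ into $2^j$ equal intervals, and draw one of them, $I$, uniformly. Let $\beta_1,\beta_2$ be the averages of $b$ over the two halves of $I$. Bessel's inequality for the Haar system gives $\E(\beta_1-\beta_2)^2\le4\bar b^2/J$.

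Apply $\bar u_0=0$ until $I$ begins. On the first half of $I$, apply $\bar u_1=1/\Delta_1$, and let $\hat\beta$ be the point of $[\underline b,\bar b]$ nearest to $x_2-x_1$. On the second half, choose $\bar u_2\Delta_2$ within $\gamma$ of $-x_2/\hat\beta$. While $|x|\le R$, the drift contributes at most $\gamma$ in total. Hence $|x_2|\le M'$, the level $R$ is not reached, and $|\hat\beta-\beta_1|\le\gamma$. Therefore
\begin{align*}
  |x_3|\le M'(|\beta_1-\beta_2|+\gamma)/\underline b+(\bar b+1)\gamma .
\end{align*}
Take $\gamma$ small and $J$ large, and apply Chebyshev's inequality.\qed
\end{pf}

\subsection{A gain made of travelling waves}
\label{sec:waves}

Following \citet{yao77}, lower bounds will be obtained from a random plant. Its gain is small except on thin pulses that travel along the state axis. A pulse can overtake a slowly moving state but cannot pass it, because the state moves faster inside the pulse. The state then slides along with the pulse. This is first described by an idealized \emph{wave model}, which is afterwards realized by a smooth gain. Poisson lines marked with speeds were used for a different purpose by \citet{kendall17}.

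In the rest of this section, $f\equiv0$ and $u$ is rescaled so that $\bar b=1$. The control values then still lie in a countable set. In the wave model, real-valued decisions are also allowed.

Fix $\kappa>2$, $\varepsilon>0$, $\eta\in(0,1/4)$, $\lambda>0$ and $K\in(1,\infty]$. The set $\{|x|\le\varepsilon\}$ is called the \emph{band}. A \emph{wave} is a triple $(\tau,y,v)$ with $\tau\ge0$, $|y|>\varepsilon$ and $v>0$. It is born at time $\tau$ at position $y$, travels towards the origin with speed $v$, and is dead from the instant at which its modulus reaches $\max\{|y|/K,\varepsilon\}$. The waves form a Poisson process $\Pi$, independent of $\omega$, with intensity
\begin{align}
  \label{eq:intensity}
  \lambda\,d\tau\;y^{-2}dy\;\nu(dv).
\end{align}
Two choices of $\nu$ are used.
\begin{itemize}
\item In the \emph{general model}, $\nu$ is Lebesgue measure, and all strategies are admitted.
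\item In the \emph{relay model}, $\nu$ is a mass $U$ at the speed $U/(1+\eta)$, and only strategies with $\bar u_k\in\{0,\pm U\}$ are admitted.
\end{itemize}
During a hold with value $u$, a wave is \emph{active} if it travels in the direction of $u$ and $|u|/\kappa<v<|u|$. The state moves in the direction of $u$, and ``ahead'' refers to this direction. The speed of the state, taken from the right, is
\begin{itemize}
\item $|u|$, if the state is in the band or moves away from the origin;
\item otherwise, the speed of the fastest living active wave located at the state, if there is one (the state \emph{rides} that wave);
\item otherwise, $|u|/\kappa$ (the motion is \emph{slow}).
\end{itemize}
Only finitely many waves have $\tau$ and $v$ in a bounded set, and within a hold the speed can decrease only when a wave dies. The rules therefore define a unique piecewise linear trajectory. Cutting it at the sampling instants and at the changes of velocity yields finitely many \emph{legs} per hold. A wave is \emph{known} from the instant at which the state first rides it.

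\begin{lem}
  \label{lem:poisson}
  Fix $i$, and condition on $\omega$ and on the waves known at the start of the $i$th leg. These data determine the past trajectory. The unknown waves then form a Poisson process, whose intensity is~\eqref{eq:intensity} restricted to a set containing all triples born after the start of the leg.
\end{lem}
\begin{pf}
Fix $\omega$. For a finite set $\chi$ of waves, run the system with these waves only, up to and including the start of the $i$th leg. Let $Z(\chi)$ consist of all triples that, at some instant of this run, are living, active, located at the state and at least as fast as the state. This set has finite intensity and contains no triple born later. The run is unchanged by deleting waves that are not ridden, or by adding waves outside $Z(\chi)$. Hence the known set equals $\chi$ exactly when $\chi\subset\Pi$, $\chi\subset Z(\chi)$ and $(\Pi\setminus\chi)\cap Z(\chi)=\emptyset$.

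With $\mathfrak m$ denoting~\eqref{eq:intensity}, the multivariate Mecke equation \citep[Chapter~4]{last17} states that, for measurable $h\ge0$,
\begin{align*}
  \E\!\!\sum_{\chi\subset\Pi,\,|\chi|=n}\!\!h(\chi,\Pi\setminus\chi)=\frac1{n!}\int\E\,h(\chi,\Pi)\,\mathfrak m^n(d\chi).
\end{align*}
Apply it to a test function multiplied by the indicator of the last two conditions, and sum over $n$. It follows that, given the known set $\chi$, the other waves are distributed as $\Pi$ conditioned to avoid $Z(\chi)$. This is a Poisson process on the complement of $Z(\chi)$.\qed
\end{pf}

Within a hold with $u\ne0$, use the time $s=|u|(t-t_k)$ and the relative speed $w=v/|u|$. The active waves then have intensity $\lambda\,ds_0\,y^{-2}dy\,\mu(dw)$, where $s_0$ is the birth time. In the general model $\mu$ is Lebesgue measure on $(1/\kappa,1)$, and in the relay model it is the unit mass at $1/(1+\eta)$. The amplitude has disappeared from the description.

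Consider a slow or riding leg with relative speed $c\in[1/\kappa,1)$, and put $X=|x|$, so that $dX/ds=-c$. The leg ends at an instant determined by the past, unless an unknown active wave with $w>c$ reaches the state earlier. This event is called a \emph{catch}. Almost surely no unknown wave is located at the predetermined endpoint. A wave that arrives at time $s$ was born at $s_0=s-(|y|-X)/w$, so $ds_0/ds=1-c/w$. Put $\xi=|y|/X\in(1,K)$. By Lemma~\ref{lem:poisson}, catches have intensity at most
\begin{align}
  \label{eq:rate}
  \lambda\Big(1-\frac cw\Big)_{\!+}\,\frac{d\xi}{\xi^2}\,\mu(dw)\,\frac{ds}{X},
\end{align}
with equality for waves born during the leg.

After a catch, the state stays on or ahead of the wave until the wave dies or the hold ends. Its speed is always at least $1/\kappa$, and equals $1$ in the band. It thus needs at most the time
\begin{align}
  \label{eq:d}
  d=X\big(1/w+\kappa\xi/K\big)
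\end{align}
to reach the origin. If the remaining length $r$ of the hold at the catch is at least $d$, then the wave is dead at the end of the hold and
\begin{align}
  \label{eq:overshoot}
  |x_{k+1}|\ge r-d .
\end{align}

The next lemma transfers lower bounds from the wave model to ordinary plants. Some care is required, since a controller with exact measurements could detect arbitrarily small approximation errors. These errors will be hidden by a random change of time.

\begin{lem}
  \label{lem:smooth}
  Fix a wave model, $x_0$ and $N$. Suppose that every admitted strategy with real-valued decisions satisfies $\Prb(\min_{k\le N}|x_k|\le\varepsilon)\le p_0$. Then, for every admitted strategy with rational decisions and every $p>p_0$, there exists a $C^\infty$ gain $b(x,t)$ with values in $[(1-\eta)/\kappa,1]$ such that this probability is less than $p$ for $\dot x=b(x,t)u$.
\end{lem}
\begin{pf}
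\emph{Step 1: a random clock.} Enumerate the intervals of $[0,\infty)$ with distinct rational endpoints as $I_1,I_2,\dots$. Let $\varphi_i\ge0$ be smooth, not identically zero, and supported in $I_i$, with derivatives of orders $0,\dots,i$ bounded by $\eta2^{-i}$. Let the $\zeta_i$ be uniform on $[0,1]$, and independent of each other and of $(\Pi,\omega)$. Define a smooth clock by
\begin{align*}
  \sigma(0)=0,\qquad\sigma'=1-\textstyle\sum_i\zeta_i\varphi_i\in[1-\eta,1].
\end{align*}
The gain $\sigma'(t)b_0(x,\sigma(t))$ responds to holds of lengths $\Delta_k$ as the gain $b_0$ responds to holds of lengths $\tilde\Delta_k=\sigma(t_{k+1})-\sigma(t_k)$. Run the wave model with the lengths $\tilde\Delta_k$ as well. Given $\sigma$, this amounts to an admitted strategy with real-valued decisions. So it fails, meaning that $\min_{k\le N}|x_k|>\varepsilon$, with probability at least $1-p_0$.

A \emph{plan} is one of the countably many possible sequences $\mathbf a=(\bar u_k,\Delta_k)_{k<N}$. Apply it in open loop with the clock $\sigma$, and collect in $\mathbf x(\mathbf a)$ the samples $x_{k+1}$ with $\bar u_k\ne0$. The other samples repeat their predecessors. Let $g_{\mathbf a}(\mathbf x)$ be zero if some sample lies in the band. Otherwise let it be the probability, over $\omega$, that the strategy outputs $\mathbf a$ when fed these samples. Then
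\begin{align}
  \label{eq:plans}
  \Prb(\text{failure})=\textstyle\sum_{\mathbf a}\E\,g_{\mathbf a}(\mathbf x(\mathbf a)).
\end{align}
This holds for the wave model, and also for any smooth $b_0$ with values in $[1/\kappa,1]$ that is built from $\Pi$. Fix a finite set $\mathcal A$ of plans whose terms sum to more than $1-p$ in the wave model.

In all these cases $\mathbf x(\mathbf a)$ has bounded support and a bounded density, with bounds depending only on $\mathbf a$, $\kappa$, $x_0$ and the $\varphi_i$. To see this, condition on $\Pi$ and on all $\zeta_i$ except those attached to the holds of $\mathbf a$. The $\tilde\Delta_k$ become independent and uniform on intervals of fixed positive lengths. Given the earlier lengths, $x_{k+1}$ is a monotone function of $\tilde\Delta_k$ whose slope has modulus at least $|\bar u_k|/\kappa$. This bounds its conditional density when $\bar u_k\ne0$.

It now suffices to construct smooth gains $b_n$ whose sample vectors satisfy $\mathbf x^n(\mathbf a)\to\mathbf x(\mathbf a)$ almost surely for all $\mathbf a\in\mathcal A$, the limit being the vector of the wave model. Indeed, approximating $g_{\mathbf a}$ in $L^1$ by continuous functions and using the common density bound gives $\E g_{\mathbf a}(\mathbf x^n(\mathbf a))\to\E g_{\mathbf a}(\mathbf x(\mathbf a))$. By~\eqref{eq:plans}, for large $n$ the random gain $\sigma'(t)b_n(x,\sigma(t))$ causes failure with probability greater than $1-p$. So does one of its realizations.

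\emph{Step 2: the smooth gains.} Let $\mathcal U$ be the finite set of nonzero amplitudes $|\bar u_k|$ occurring in $\mathcal A$, and let $T'$ bound the durations of these plans. If $\mathcal U$ is empty there is nothing to prove. In the $(t,x)$ plane, let $F$ be the union of the band and the closed segments traced by the finitely many waves with $\tau\le T'$ and $v<\max\mathcal U$. The other waves play no role and are discarded. For $n\ge2$, let $F_n$ be the union of the outward rays
\begin{align*}
  |x|=(1-1/n)\,a\,(t-j/n),\qquad a\in\mathcal U,\ j\in\mathbb Z .
\end{align*}
Mollification yields a smooth $b_n$, with values in $[1/\kappa,1]$, that equals $1$ on $F\cup F_n$ and equals $1/\kappa$ at distance more than $n^{-2}$ from this set.

Fix $\mathbf a\in\mathcal A$, and use the hold lengths $\tilde\Delta_k$. The solutions $x^n$ for $b_n$ are uniformly Lipschitz. Any subsequential uniform limit $z$ has the following properties.
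\begin{itemize}
\item[(P1)] It moves in the direction of $u$, with speed between $|u|/\kappa$ and $|u|$.
\item[(P2)] Its speed is $|u|$ in the interior of the band and during outward motion. For the latter, a ray of speed $(1-1/n)|u|$ lies at most $|u|/n$ behind $x^n$. It cannot pass $x^n$, because $b_n=1$ on the ray.
\item[(P3)] Its speed is $|u|/\kappa$ during inward motion outside $F$. Indeed, $x^n$ then crosses $O(n)$ rays, which travel in the opposite direction, and it spends a time $O(n^{-2})$ near each.
\item[(P4)] If it is strictly ahead of a living active wave, it does not fall behind that wave while the wave remains living and active. This holds for $x^n$, because $b_n=1$ on the wave and $|u|>v$.
\end{itemize}

\emph{Step 3: identification of the limit.} Let $x$ be the trajectory of the wave model. Four statements hold almost surely.
\begin{itemize}
\item No wave has speed $a$ or $a/\kappa$ with $a\in\mathcal U$.
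\item No segment contains the death point of another wave. In particular, no two segments overlap.
\item The trajectory $x$ passes through no birth point, since a wave does not affect $x$ before its birth.
\item At a sampling instant, $x$ lies on no wave except one that it has just been riding. Indeed, a prolonged hold meets waves without riding them at only finitely many instants, and $\tilde\Delta_k$ has a conditional density.
\end{itemize}
So no ride starts at a birth, a death or a sampling instant. Every ride therefore starts inside a hold with an increase in speed, and $x$ is strictly ahead of the living wave immediately before.

Suppose that $z=x$ up to time $t$. By (P1) and (P2), they agree for a while longer unless the motion after $t$ is inward and $|x(t)|>\varepsilon$. Consider this remaining case on a short interval after $t$. There, $z$ is not behind $x$: this follows from (P1) if $x$ is slow, and from (P4) if $x$ is riding. A living wave through $(t,x(t))$ that is faster than $x$ must be inactive. It is then faster than $|u|$ and outruns $z$. Thus, whenever $z$ is strictly ahead of $x$, it lies outside $F$, and by (P3) it is not faster than $x$. So $z$ cannot get ahead either. Consequently $z=x$ throughout, and $x^n\to x$ uniformly.\qed
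\end{pf}

\subsection{An upper bound on $b(x,t)$ is still needed}

The first consequence is that, for finitely many samples, the obstruction of \citet[Lemma~1]{haimovich22} survives randomization with an arbitrarily small loss.

\begin{thm}
  \label{thm:unbounded}
  Let $\underline b>0$, $x_0\ne0$, $N\in\N$ and $\delta\in(0,1)$. For every strategy there exists a bounded $C^\infty$ gain $b(x,t)\ge\underline b$ such that, for $f\equiv0$,
  \begin{align*}
    \Prb\big(|x_k|>(1-\delta)|x_0|\text{ for all }k\le N\big)>1-\delta .
  \end{align*}
\end{thm}
\begin{pf}
Use the general model with $\varepsilon=(1-\delta)|x_0|$, $K=\infty$ and $\lambda=\kappa^{-1/2}$. Let $\kappa\ge16$ be so large that $(1-\kappa^{-1/4})^N>1-\delta$. Call a hold \emph{good} if $|x_{k+1}|\ge(1-\kappa^{-1/4})|x_k|$ and no known wave is living at its end. Suppose that the holds before $t_k$ were good, where $k<N$. A zero or outward hold is then good.

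An inward hold starts with a slow leg. On this leg, $X\ge(1-\kappa^{-1/4})|x_k|>\varepsilon$ up to the time $s_1=\kappa^{3/4}|x_k|$. The hold is good if it ends before $s_1$ without a catch. It is also good if its first catch occurs before $s_1$ and has $r\ge2X/w$. In that case~\eqref{eq:overshoot} gives $|x_{k+1}|\ge X$. Moreover, no wave dies outside the band, so any wave ridden later is faster than the first one and dies before it.

Two cases remain. The first is a first catch before $s_1$ with $r<2X/w$. For each $w$, this confines $s$ to an interval of length $2|x_k|/w$, on which $X\ge|x_k|/2$. By~\eqref{eq:rate}, its probability is at most $4\lambda\ln\kappa$. The second is that $s_1$ is reached without a catch. Waves with $\xi\le2$ and $w\ge1/2$ that arrive after the time $2|x_k|$ were born during the leg. They arrive at a rate of at least $\lambda/(5|x_k|)$, so this case has probability at most $\exp(-\lambda(\kappa^{3/4}-2)/5)$.

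Both bounds vanish as $\kappa\to\infty$, uniformly over strategies. Fix $\kappa$ such that all $N$ holds are good with probability at least $1-\delta/2$. Take any $\eta\in(0,1/4)$, rescale $u$ with $\bar b=\kappa\underline b/(1-\eta)$, and apply Lemma~\ref{lem:smooth} with $p_0=\delta/2$ and $p=\delta$.\qed
\end{pf}

\subsection{The need for almost $\kappa\ln(1/\varepsilon)$ samples}

The following informal calculation explains the parameters used next. Suppose that $\lambda=\Lambda/\kappa$ in the relay model and that holds have length $LX$, with $1\ll L\ll\kappa$. Slow motion lowers $\ln|x|$ by $L/\kappa$ per hold. A wave arrives with probability about $\Lambda L/\kappa$, and usually causes an overshoot that raises $\ln|x|$ by $\ln L$. With probability about $\Lambda/\kappa$, the wave arrives just before the sample, and riding it lowers $\ln|x|$ by $\ln K\approx\ln\kappa$. The net progress per hold is roughly
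\begin{align*}
  \big(L-\Lambda L\ln L+\Lambda\ln\kappa\big)/\kappa .
\end{align*}
Its maximum over $L$ is smallest for $\Lambda\approx1/\ln\ln\kappa$. A proof must also cover strategies that change amplitude and return to waves found earlier. This is done by crediting the controller with the remaining length of every known wave.

\begin{lem}
  \label{lem:potential}
  Fix $\eta\in(0,1/4)$ and put
  \begin{gather*}
    \ell=\ln\kappa,\qquad K=\kappa\ell^2,\qquad\theta=\ell^{-2},\\
    \Lambda=\frac{1}{(1-\eta)^3\ln\ell},\qquad\lambda=\frac\Lambda\kappa,\qquad C_\eta=\Big(\frac{1+\eta}{1-\eta}\Big)^{4}.
  \end{gather*}
  Let $\Gamma=C_\eta\ell/\kappa$ in the general model, and $\Gamma=C_\eta\ell/(\kappa\ln\ell)$ in the relay model. Suppose that $\kappa$ exceeds a threshold depending only on $\eta$. Then, for all $|x_0|>\varepsilon$ and $N$, every admitted strategy with real-valued decisions satisfies
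  \begin{align}
    \label{eq:tail}
    \Prb\big(\min_{k\le N}|x_k|\le\varepsilon\big)\le\big(e^{N\Gamma}\varepsilon/|x_0|\big)^\theta .
  \end{align}
\end{lem}
\begin{pf}
All $o(\cdot)$ terms refer to $\kappa\to\infty$ with $\eta$ fixed, and are uniform in everything else.

\emph{Step 1: early and late catches.} On a slow or riding leg, let $r$ be the remaining length of the hold. Put $q=r/X$ and $A=\int ds/X$, the integral being taken from the start of the leg. Then
\begin{align*}
  \frac{d\ln X}{dA}=-c,\qquad\frac{dq}{dA}=cq-1 .
\end{align*}
Call a catch \emph{early} if $r\ge(1+\eta)d$, and \emph{late} otherwise. By~\eqref{eq:d}, late means $q<(1+\eta)(1/w+\xi/\ell^2)$. Let $\pi(q)$ be the measure of the set of such $(\xi,w)$ under $\xi^{-2}d\xi\,\mu(dw)$, $1<\xi<K$. A late catch has $1/w>q/3$ or $\xi>q/3$. This and Fubini's theorem give
\begin{align}
  \label{eq:pi}
  \pi(q)\le\frac8q,\qquad\int_0^\ell\pi(q)\,dq\le(1+\eta)\Big(S+\frac{\ln K}{\ell^2}\Big),
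\end{align}
where $S=\int\min\{\ell,1/w\}\,\mu(dw)$. In the relay model $S=1+\eta$, and in the general model $S\le1+\ln\ell$.

\emph{Step 2: the potential.} Put $Q=\ell/(\ln\ell)^2$ and
\begin{align*}
  B&=1+(1+\eta)\ln K,\\
  B'&=(e^{\theta B}-1)/\theta=(1+\eta+o(1))\,\ell .
\end{align*}
Define a bounded nondecreasing function $H$ by $H(0)=0$ and
\begin{align}
  \label{eq:H}
  \kappa H'(q)=2\cdot\one_{q\le Q}+\Lambda B'\pi(q)\one_{q\le\ell}.
\end{align}
For each known living wave $i$, let $y_i$ be its current modulus and $y_i^\dagger$ the modulus at which it will die. Set
\begin{align*}
  \Phi=-\ln\max\{|x|,\varepsilon\}+\sum_i\Big[1+(1+\eta)\ln\frac{y_i}{y_i^\dagger}\Big]+\Psi .
\end{align*}
Here $\Psi=H(q)$ on riding legs, $\Psi=H(q)+\frac2\kappa(\eta^{-2}-A)_+$ on slow legs, and $\Psi=0$ on all other legs. The bracket is called the \emph{credit} of the wave. It lies in $[1,B]$ and decreases with time. Let $\Phi_k$ be the value of $\Phi-\Psi$ at $t_k$. By~\eqref{eq:pi},
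\begin{align*}
  \kappa\Psi\le2Q+\Lambda B'(1+\eta)(S+o(1))+2\eta^{-2}\le\kappa\Gamma
\end{align*}
for large $\kappa$. So the hold that begins at $t_k$ starts with $\Phi\le\Phi_k+\Gamma$. It will be shown that
\begin{align}
  \label{eq:onehold}
  \E\big[e^{\theta\Phi_{k+1}}\,\big|\,\text{past up to }t_k\big]\le e^{\theta(\Phi_k+\Gamma)} .
\end{align}
Then $e^{\theta(\Phi_k-k\Gamma)}$ is a nonnegative supermartingale with initial value $|x_0|^{-\theta}$. Since $|x_k|\le\varepsilon$ implies $\Phi_k\ge-\ln\varepsilon$, the maximal inequality gives~\eqref{eq:tail}.

\emph{Step 3: jumps.} Within a hold, $\Phi$ does not increase when a leg ends without a catch. This is clear if the state starts riding a known wave, enters the band, or completes the hold. If the ridden wave dies, its remaining credit $1$ is lost, and a new slow leg adds only $2\eta^{-2}/\kappa\le1$. Nor does $\Phi$ increase along legs that are neither slow nor riding.

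A late catch multiplies $e^{\theta\Phi}$ by at most $e^{\theta B}$.

After an early catch, pass directly to the end of the hold. The catching wave is dead by then, and~\eqref{eq:overshoot} gives $|x_{k+1}|\ge\eta r/(1+\eta)\ge\eta qX/2$. With $\Phi$ evaluated just before the catch,
\begin{align*}
  \Phi_{k+1}\le\Phi+\ln\frac2{\eta q}+Bn,
\end{align*}
where $n$ counts the waves that become known later in the hold and survive it. Such a wave meets the state within the time $d$ after the catch. At the end of this time it is living, and its modulus lies in $[\eta X/\kappa,X]$, because it travels for a further time $r-d\ge\eta X$. At any given instant, the living active waves with modulus in $dy'$ and speed in $dw$ have intensity at most $\lambda\,(dy'/y')\,\mu(dw)/w$. By Lemma~\ref{lem:poisson}, $n$ is therefore dominated by a Poisson variable with mean $\bar n=\lambda\ell\ln(\kappa/\eta)$. Thus $\E e^{\theta Bn}\le e^{\theta B'\bar n}\le e^\theta$ for large $\kappa$. In conditional expectation, an early catch multiplies $e^{\theta\Phi}$ by at most
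\begin{align}
  \label{eq:early}
  \big(6/(\eta q)\big)^\theta .
\end{align}

\emph{Step 4: drift.} This step is a generator computation for a piecewise deterministic process \citep{davis84}. On a slow or riding leg, let $\varrho_A$ be the intensity of catches per unit of $A$, and let $\mathfrak f$ be the factor assigned to a catch in Step~3. Define
\begin{align*}
  \mathcal D=\frac{d\Phi}{dA}+\int\frac{\mathfrak f-1}{\theta}\,d\varrho_A .
\end{align*}
Let $P(A)$ be the probability of no catch up to $A$. The expected value of $e^{\theta\Phi}$, stopped at $A$ or at the first catch, is at most
\begin{align*}
  P(A)e^{\theta\Phi(A)}+\int_0^AP(A')e^{\theta\Phi(A')}\Big(\int\mathfrak f\,d\varrho_{A'}\Big)dA' .
\end{align*}
The derivative of this expression is $\theta Pe^{\theta\Phi}\mathcal D$. If $\mathcal D\le0$, then $e^{\theta\Phi}$ is a supermartingale from leg to leg, with the passage to the end of the hold after an early catch. A hold has finitely many legs, so Fatou's lemma yields~\eqref{eq:onehold}.

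It remains to check that $\mathcal D\le0$. Three contributions are common to slow and riding legs.
\begin{itemize}
\item The term $H(q)$ contributes $(cq-1)H'(q)$. This equals $-H'(q)+o(c)$, since $qH'(q)\le(2Q+8\Lambda B')/\kappa=o(1)$.
\item Late catches contribute at most $\lambda B'\pi(q)$. For $q\le\ell$ this is cancelled by the second term of~\eqref{eq:H}. For $q>\ell$ it is at most $8\Lambda B'/(\kappa\ell)=o(1/\kappa)$.
\item Early catches have $q\ge1$. By~\eqref{eq:early}, those with $\mathfrak f>1$ contribute at most $\lambda((6/\eta)^\theta-1)/\theta=o(1/\kappa)$.
\end{itemize}
Since $c\ge1/\kappa$, their sum is at most
\begin{align}
  \label{eq:common}
  -\frac2\kappa\one_{q\le Q}+o(c).
\end{align}
The negative contribution of early catches with $\mathfrak f<1$ has not been used so far.

On a riding leg, the position term and the credit of the ridden wave together contribute $-\eta c$. Hence $\mathcal D\le0$ for large $\kappa$.

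On a slow leg, the position term contributes $c=1/\kappa$. If $q\le Q$, this is outweighed by~\eqref{eq:common}. If $A<\eta^{-2}$, it is outweighed by the derivative $-2/\kappa$ of the second term of $\Psi$. Finally, let $q>Q$ and $A\ge\eta^{-2}$, and consider the catches with $\xi\le1/\eta$ and $w\ge\eta$. For large $\kappa$ they are early. The leg has lasted at least $AX\ge X/\eta^2$, so their waves were born during the leg. By~\eqref{eq:rate}, their intensity per unit of $A$ is at least $(1-o(1))(1-\eta)^2\lambda$. By~\eqref{eq:early}, they satisfy
\begin{align*}
  \frac{\mathfrak f-1}\theta\le\frac{(6/(\eta Q))^\theta-1}\theta=-(1-o(1))\ln\ell .
\end{align*}
They thus contribute at most $-(1-o(1))/((1-\eta)\kappa)$, which outweighs $(1+o(1))/\kappa$.\qed
\end{pf}

\section{Randomized Sampling and Control Design}

\subsection{Relay control with geometric holding times}

The strategy below uses holds that are about $\ln\kappa/\ln\ln\kappa$ times longer than those that exclude a zero crossing. Their lengths are memoryless. The plant therefore cannot threaten an overshoot without a proportional chance that a sample falls just before the crossing. When that happens, a run of cautious holds reduces the state by a factor $\kappa^{1-o(1)}$, which pays for the overshoots.

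\begin{lem}
  \label{lem:design}
  Fix $\eta\in(0,1/4)$, let $\kappa$ exceed a threshold depending only on $\eta$, and put
  \begin{gather*}
    \hat\kappa=(1+\eta)\kappa,\qquad L=(1-\eta)\frac{\ln\kappa}{\ln\ln\kappa},\\
    \rho=(1-3\eta)L/\hat\kappa,\qquad m=\lfloor\eta^2/\rho\rfloor .
  \end{gather*}
  For all $M,T,p$ and $\psi$, there exist $R\ge M$ and a relay strategy, both independent of $\varepsilon$, such that the strategy solves Problem~\ref{prob:main} for every $\varepsilon\in(0,M)$ with
  \begin{align}
    \label{eq:upper}
    N\le\frac{\ln(R/\varepsilon)}{(1-\eta)\rho}+m+1 .
  \end{align}
\end{lem}
\begin{pf}
Since $\ln m\sim\ln\kappa$ and $L\ln L\sim(1-\eta)\ln\kappa$, large $\kappa$ gives
\begin{align}
  \label{eq:mL}
  1<L\le\hat\kappa,\qquad\ln(m/2)\ge L(\ln L+3).
\end{align}
Suppose first that $|f|\le D$ everywhere. Put $V=\bar bU+D$, with a rational $U$ so large that $\underline bU-D\ge V/\hat\kappa$. Under $u=\pm U$, the state moves in the direction of $u$ with speed in $[V/\hat\kappa,V]$.

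The strategy works in rounds, and stops if a sample equals zero. A round that starts from $x>0$ uses $u=-U$ throughout; the case $x<0$ is symmetric.
\begin{enumerate}
\item Select a rational $h$ with $(1-2\eta)x\le Vh\le(1-\eta)x$. Draw $G$ from the geometric distribution on $\{1,2,\dots\}$ with mean $L$, and hold for the time $Gh$.
\item If the new sample lies in $[0,(1-\eta)x]$, perform $m$ \emph{cautious} holds. Each has a rational length $h'$ with $x'/2\le Vh'\le x'$, where $x'$ is the latest sample.
\end{enumerate}
Cautious holds never cross zero. Let $x^+$ be the state at the end of the round, $n$ the number of its holds, and $g=\ln(x/|x^+|)\in(-\infty,\infty]$.

Condition on the past. The solution under the constant input $-U$ is then fixed and independent of $G$. Let $j$ be the largest integer for which this solution is nonnegative after the time $jh$. With $\alpha=Vh/(\hat\kappa x)$, the speed bounds give $1\le j\le1/\alpha$. It is claimed that $g-\rho(n-1)\ge Y$, where
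\begin{align*}
  Y=\begin{cases}
    (1-\eta)\alpha G&\text{if }G<j,\\
    \ln(m/2)-1&\text{if }G=j,\\
    -\ln(G-j)&\text{if }G>j .
  \end{cases}
\end{align*}
If $G<j$, then $0\le x^+\le(1-\alpha G)x$, so $g\ge\alpha G$. If cautious holds follow, then also $g\ge\eta$. In that case $g\ge(1-\eta)\alpha G+\eta^2$, and $\eta^2\ge\rho m$.

If $G=j$, the zero crossing is less than a time $h$ away. The sample is below $Vh\le(1-\eta)x$, so cautious holds follow. Their total length is less than $h$, and each has $Vh'\ge x^+/2$. Hence $mx^+/2\le Vh\le x$, which gives the claim because $\rho m\le1$.

If $G>j$, then $n=1$ and $|x^+|\le(G-j)Vh\le(G-j)x$. This proves the claim.

Put $P=\Prb(G\ge j)$. Lack of memory gives $\Prb(G=j)=P/L$ and $\E[G\one_{G<j}]=L-P(j-1+L)$. Together with Jensen's inequality, it also gives $\E[\ln(G-j)\one_{G>j}]\le P\ln L$. Since $\alpha(j+L)\le2$,
\begin{align*}
  \E Y&\ge(1-\eta)\alpha L+P\Big[\frac{\ln(m/2)-1}L-\ln L-2\Big]\\
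  &\ge(1-\eta)\alpha L\ge\rho ,
\end{align*}
where~\eqref{eq:mL} and $\alpha\ge(1-2\eta)/\hat\kappa$ were used.

Let $\rho'=(1-\eta)\rho$. Then $g-\rho'n\ge Y-\rho'$ and $\E(Y-\rho')\ge\eta\rho$, while $|Y|\le\ln m+\ln G$. A second-order Taylor bound therefore yields $\vartheta>0$, depending only on $\kappa$ and $\eta$, with $\E e^{-\vartheta(Y-\rho')}\le1$. So $(|x_k|e^{\rho'k})^\vartheta$, observed at the ends of rounds, is a nonnegative supermartingale. Put $R=M(1-p)^{-1/\vartheta}$. With probability at least $p$,
\begin{align}
  \label{eq:decay}
  |x_k|\le Re^{-\rho'k}\quad\text{at the end of every round.}
\end{align}
The state is monotone within a round, and the round lasts at most $(|x|+|x^+|)\hat\kappa/V$. On the event~\eqref{eq:decay}, it follows that $|x(t)|\le R$ throughout, and that all rounds together last at most $2R\hat\kappa/(V(1-e^{-\rho'}))$. This is at most $T$ if $U$ is large enough. A round has at most $m+1$ holds, so~\eqref{eq:upper} follows.

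Finally, $R$ depends on neither $D$ nor $U$. For a general drift, take $D=\bar\psi_R$ and apply the above to the drift whose state argument is saturated at $\pm R$. On the event~\eqref{eq:decay}, the two plants have the same trajectory.\qed
\end{pf}

\subsection{The least number of samples}

The design meets the lower bound for relay control, including the leading constant.

\begin{thm}
  \label{thm:main}
  For every $\gamma\in(0,1)$ there exists $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and fix $M,T>0$, $p\in(0,1)$ and $\psi$. Then, for all sufficiently small $\varepsilon$,
  \begin{gather}
    \label{eq:mainrel}
    (1-\gamma)\frac{\kappa\ln\ln\kappa}{\ln\kappa}\le\frac{N_{\rm rel}}{\ln(1/\varepsilon)}\le(1+\gamma)\frac{\kappa\ln\ln\kappa}{\ln\kappa},\\
    \label{eq:mainall}
    (1-\gamma)\frac{\kappa}{\ln\kappa}\le\frac{N_{\rm all}}{\ln(1/\varepsilon)}\le\frac{N_{\rm rel}}{\ln(1/\varepsilon)} .
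  \end{gather}
  The lower bounds remain valid if $f\equiv0$, $x_0=M$, the gain is required to be $C^\infty$, and the deadline is removed.
\end{thm}
\begin{pf}
The upper bounds follow from Lemma~\ref{lem:design} with small $\eta$. For the lower bounds, let a strategy solve Problem~\ref{prob:main} with $N$ samples, and rescale $u$ so that $\bar b=1$. Use the relay model with the amplitude of the strategy for~\eqref{eq:mainrel}, and the general model for~\eqref{eq:mainall}. Apply Lemma~\ref{lem:potential} with $(1-\eta)\kappa$ in place of $\kappa$ and with $x_0=M$. If the right-hand side of~\eqref{eq:tail} were less than $p$, Lemma~\ref{lem:smooth} would give a smooth gain with values in $[1/\kappa,1]$ on which the success probability is less than $p$. Therefore
\begin{align*}
  N\ge\frac{\ln(M/\varepsilon)-\theta^{-1}\ln(1/p)}{\Gamma}.
\end{align*}
Neither $\theta$ nor $\Gamma$ depends on $\varepsilon$ or on the strategy, and $C_\eta\to1$ as $\eta\to0$. Choose $\eta$ small, then $\kappa_0$ large, and then $\varepsilon$ small.\qed
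\end{pf}

The restriction to relay strategies in~\eqref{eq:mainrel} can be dropped if the effectiveness of the actuator may depend on how much it has been used, as happens through wear or fuel consumption.

\begin{cor}
  \label{cor:effort}
  Let $\mathcal E(t)=\int_0^t|u|\,dt'$. Enlarge Assumption~\ref{as:main} to gains $b(x,t,\mathcal E)\in[\underline b,\bar b]$ that are locally Lipschitz in $(x,\mathcal E)$. Then~\eqref{eq:mainrel} holds with $N_{\rm all}$ in place of $N_{\rm rel}$.
\end{cor}
\begin{pf}
The proof of Lemma~\ref{lem:design} uses only the speed bounds and the fact that the past determines the solution under a constant input. It therefore applies unchanged.

For the lower bound, take the first $N$ holds of any strategy. Replace each decision with $\bar u_k\ne0$ by $(\sign(\bar u_k),|\bar u_k|\Delta_k)$. Skip each hold with $\bar u_k=0$, feeding the previous sample back to the strategy. The result, continued arbitrarily, is a relay strategy. Its samples for a gain $b_0(x,t)$ are, up to repetitions, those of the original strategy for the gain $b_0(x,\mathcal E)$, where $f\equiv0$ in both cases. Now apply the lower bound in~\eqref{eq:mainrel}, which holds without a deadline.\qed
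\end{pf}

\begin{rem}
  Comparison with~\eqref{eq:det} shows that the best randomized relay strategy saves a factor asymptotic to $\ln\kappa/(2\ln\ln\kappa)$ over all deterministic strategies. No strategy saves more than $(1/2+o(1))\ln\kappa$. These factors grow slowly, and no advantage is claimed for moderate $\kappa$. Lemmas~\ref{lem:three} and~\ref{lem:design} also rely on large amplitudes and short holds. The lower bounds hold even though both are allowed.
\end{rem}

\section{Conclusions}

For a scalar plant under zero-order hold with rational decisions, the value of randomization depends on whether the uncertain gain varies with the state. A bounded gain that depends only on time is overcome with three samples, whatever the accuracy. Smooth state-dependent gains, built from thin travelling pulses, restore the need for a known upper bound and limit the saving in samples to a factor logarithmic in the uncertainty ratio. For high accuracy and a large ratio, the least number of samples was found up to a factor $1+o(1)$ for relay control, and for arbitrary control when the gain may also depend on the accumulated effort. It remains open whether varying the amplitude can remove the factor $\ln\ln\kappa$ between the two sides of~\eqref{eq:mainall} for gains $b(x,t)$.

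\end{document}
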